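\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\lmax}{\succ^{\mathrm{lmax}}}

\title{The Range of Strategy-Proof Set-Valued Rules\\ on Single-Dipped Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the endpoint restriction for single-dipped preferences extends to set-valued choice. For intervals of length $\ell\geq2$ among $m>\ell$ alternatives, suppose dominance is generated by replacing at most $r$ members of an interval with better ones. With two or more agents, a unanimous strategy-proof rule can select an interior interval if and only if $r<\min\{\ell,m-\ell\}$. In particular, no interior interval survives when dominance is inherited from responsive preferences over all sets. For every $r$, we identify the intervals that can be selected and characterize the ranges of anonymous rules. The matching constructions are Pareto efficient and group-strategy-proof. For arbitrary sets under responsive dominance, we construct a unanimous, Pareto efficient and strategy-proof rule for four agents whose range contains every nonempty set. Three agents do not suffice when $m$ is large.
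\end{abstract}

\section{Introduction}

Suppose a town must set aside a stretch of road for a waste depot, and each resident has a worst location from which she wants it kept away. If the depot occupies a single point, the consequences of such \emph{single-dipped} preferences are well understood: a unanimous strategy-proof rule always places it at one end of the road \citep{bbm,manjunath}. A depot that occupies several points raises a new difficulty, because a ranking of points only partly determines a ranking of sets.

\citet{bbk}, henceforth BBK, study this problem using responsive extensions. They show that the endpoint restriction holds for fixed-length intervals when agents share an extension that is peak-consistent and sufficiently rich. Under responsive dominance, the partial order common to all extensions, they argue that an interior interval can survive. Their example concerns one profile and does not construct a rule. For arbitrary sets they confine the range by an axiom, top-selection, and they ask whether a restriction on the range can be derived without imposing it.

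This paper asks which outcomes a rule defined on the whole domain can select. For intervals, the answer turns on a detail of the definition. Responsiveness compares sets that differ in one member. Imposed on intervals alone, as in BBK, it compares only neighboring intervals. Imposed on all sets, it also compares distant intervals, through intermediate sets that are not intervals. We cover both readings, and the cases between them, by allowing up to $r$ members to be replaced at once.

Let there be $n\geq2$ agents and $M=m-\ell+1$ intervals of length $\ell$, where $2\leq\ell<m$. Call a pair of intervals \emph{wide} if $r<\ell$ and their positions differ by at least $r$, and \emph{narrow} otherwise. Our main results describe the ranges of unanimous strategy-proof rules in these terms. An interior interval is selected by some such rule exactly when it forms a wide pair with one of the two extreme intervals (Theorem~\ref{thm:general}). A family of intervals is the range of an anonymous such rule exactly when it contains both extremes, has at most $n+1$ members, and has no two consecutive narrow gaps (Theorem~\ref{thm:anon}). The rules that we construct for these theorems are also Pareto efficient and group-strategy-proof.

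Two consequences follow. First, the endpoint restriction holds if and only if $r\geq\min\{\ell,m-\ell\}$, which is the number of members in which the extreme intervals differ (Corollary~\ref{cor:endpoint}). If preferences over intervals come from responsive preferences over all sets, interior intervals therefore never survive, and no assumption of a common, peak-consistent or rich extension is needed. Second, under the definition in BBK, where $r=1$, much more is possible than their example suggests. The largest range has exactly $\min\{M,2^n\}$ members, or $\min\{M,n+1\}$ under anonymity (Corollary~\ref{cor:size}).

Finally, we turn to arbitrary sets without top-selection. With at least four agents, a single unanimous, Pareto efficient and strategy-proof rule can select all $2^m-1$ nonempty sets, whereas top-selection permits three. These axioms thus exclude no outcome, which answers the closing question of BBK in the negative. Four is the least number of agents for which such a rule exists for every $m$ (Theorem~\ref{thm:sets}).

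\paragraph{Related literature.} For point-valued choice, \citet{ps} bound the range by $2^n$ on any single-dipped subdomain, and \citet{bbm} obtain exact bounds on several subdomains. On the full domain the bound is two \citep{bbm,manjunath}. The same bound holds on a line when preferences are given by distance from the dip \citep{handu,ibara}. Our necessary conditions adapt the reasoning of this literature. Lemma~\ref{lem:reduce} carries the bound of Peremans and Storcken over to partial orders, and Lemma~\ref{lem:three} is a local version of the two-outcome theorem that uses distance-based preferences. Those papers assume complete preferences over outcomes. Our contribution is to identify which comparisons the argument needs, and to construct rules when those comparisons are missing.

Strategy-proofness with incomplete preferences over sets goes back to \citet{gardenfors} and \citet{kelly}. \citet{bl} study the corresponding weak notion for lotteries, and \citet{bk} study fixed-length intervals under single-peaked preferences. One of our constructions uses committees in the sense of \citet{bsz}.

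Section~\ref{sec:model} gives the definitions. Section~\ref{sec:intervals} contains the results on intervals and Section~\ref{sec:sets} those on arbitrary sets. Section~\ref{sec:conclusion} notes what remains open.

\section{Model}\label{sec:model}

There are agents $N=\{1,\ldots,n\}$, with $n\geq2$, and alternatives $X=\{x_1<\cdots<x_m\}$, with $m\geq3$.

\begin{definition}[Single-dipped preference]
A strict linear order $P_i$ on $X$ is \textbf{single-dipped} if, for some $d$, it satisfies $x_1P_ix_2P_i\cdots P_ix_d$ and $x_mP_ix_{m-1}P_i\cdots P_ix_d$.
\end{definition}

Under such an order, no alternative is preferred both to one on its left and to one on its right. Reading the order from the top amounts to choosing, $m-1$ times, the leftmost or the rightmost alternative not yet ranked. The domain $\mathcal D$ of single-dipped preferences therefore has $2^{m-1}$ members, and the peak $\tau(P_i)$ is $x_1$ or $x_m$. A \textbf{rule} maps $\mathcal D^n$ into a family $\mathcal A$ of nonempty subsets of $X$.

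\begin{definition}[Responsive dominance]\label{def:resp}
For $A,B\in\mathcal A$, the set $A$ is an \textbf{elementary improvement} of $B$ if it is obtained from $B$ by replacing a member with a better nonmember, by adding an alternative better than all members, or by deleting the worst member. A \textbf{responsive extension} of $P_i$ is a strict linear order on $\mathcal A$ that respects all elementary improvements. \textbf{Responsive dominance} is the intersection of the responsive extensions.
\end{definition}

This is equivalent to Definition~2.2 of BBK. Elementary improvements raise the average of any utility function representing $P_i$, so they have no cycles. The intersection of the linear orders containing an acyclic relation is its transitive closure. Hence $A$ dominates $B$ exactly when a sequence of elementary improvements \emph{within $\mathcal A$} leads from $B$ to $A$.

For $2\leq\ell\leq m-1$, put $M=m-\ell+1$, $I_j=\{x_j,\ldots,x_{j+\ell-1}\}$ and $\mathcal I=\{I_1,\ldots,I_M\}$. We call $I_1$ and $I_M$ \emph{extreme} and the other intervals \emph{interior}. Note that
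\begin{equation}\label{eq:diff}
|I_s\setminus I_t|=\min\{\ell,|s-t|\}.
\end{equation}

\begin{definition}[$r$-dominance]
Let $r\geq1$ be an integer. For distinct $A,B\in\mathcal I$, the interval $A$ \textbf{directly beats} $B$ if $|A\setminus B|\leq r$ and some bijection from $B\setminus A$ to $A\setminus B$ sends every alternative to a better one. The transitive closure of this relation is \textbf{$r$-dominance}.
\end{definition}

The \textbf{leximax} order on $\mathcal I$ has $A\lmax_iB$ when the best alternative in the symmetric difference of $A$ and $B$ belongs to $A$. It is a linear order that respects every direct comparison. Thus $r$-dominance is a strict partial order contained in $\lmax_i$.

\begin{remark}\label{rem:readings}
Responsive dominance for $\mathcal A=\mathcal I$ is $1$-dominance. A responsive extension on all nonempty sets, by contrast, respects $r$-dominance for every $r$, since the replacements can be made one at a time.
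\end{remark}

We write $\succ_i$ for agent $i$'s dominance relation, and $\succeq_i$ for dominance or equality. The relation is $r$-dominance in Section~\ref{sec:intervals} and responsive dominance on all nonempty sets in Section~\ref{sec:sets}. The axioms follow BBK.

\begin{axiom}[Strategy-proofness and group-strategy-proofness]
A nonempty coalition $C$ \textbf{manipulates} $f$ at $P$ via $P'$ if $P'_j=P_j$ for all $j\notin C$ and $f(P')\succ_if(P)$ for all $i\in C$, with dominance computed from $P_i$. The rule is \textbf{strategy-proof} if no single agent ever manipulates it, and \textbf{group-strategy-proof} if no coalition does.
\end{axiom}

Distinct outcomes are never indifferent, so allowing some members of $C$ to gain only weakly would give the same axiom.

\begin{axiom}[Pareto efficiency]
At no profile $P$ does an outcome in $\mathcal A$ dominate $f(P)$ for every agent.
\end{axiom}

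\begin{axiom}[Unanimity]
If every peak is $x_1$, an interval rule selects $I_1$ and a rule over all nonempty sets selects $\{x_1\}$. If every peak is $x_m$, they select $I_M$ and $\{x_m\}$, respectively.
\end{axiom}

\begin{axiom}[Anonymity]
Permuting the reports does not change the outcome.
\end{axiom}

\paragraph{Notation.} The preference $x_1P_i\cdots P_ix_m$ is denoted by $\dn$ and its reverse by $\up$. The set of agents with peak $x_m$ is $N_m(P)$.

\section{Fixed-length intervals}\label{sec:intervals}

Fix $\ell$ and $r$. Throughout this section we identify $I_j$ with its index $j$, so the outcomes are $1,\ldots,M$. The first lemma records their basic ordering. Parts (a) and (c) correspond to Lemmas~3.5 and~3.2 of BBK.

\begin{lemma}[Shape]\label{lem:shape}
The following hold for every $P_i\in\mathcal D$, both for $\succ_i$ and with $\lmax_i$ in its place.
\begin{enumerate}[label=(\alph*)]
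\item For some $k$, $1\succ_i2\succ_i\cdots\succ_ik$ and $M\succ_iM-1\succ_i\cdots\succ_ik$.
\item Suppose $a\succ_ib$. If $z$ is strictly between $a$ and $b$, then $a\succ_iz$. If $a$ is strictly between $z$ and $b$, then $z\succ_ia$.
\item If $\tau(P_i)=x_1$, nothing dominates $1$. If $\tau(P_i)=x_m$, nothing dominates $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Neighboring intervals are always comparable, and $j+1\succ_ij$ exactly when $x_{j+\ell}P_ix_j$. If this holds and $j+1<M$, single-dippedness gives $x_{j+\ell+1}P_ix_{j+\ell}P_ix_{j+1}$, so $j+2\succ_ij+1$.

(b) By symmetry let $a<b$. Then $a<k$, so every $z<a$ dominates $a$. For $a<z<b$, either $z\leq k$ and $a\succ_iz$, or $z>k$ and $a\succ_ib\succ_iz$.

(c) The only interval containing the peak is ranked first by leximax.
\end{proof}

\begin{definition}[Wide pair]
A pair $(a,b)$ with $a<b$ is \textbf{wide} if $r<\ell$ and $b-a\geq r$. Otherwise it is \textbf{narrow}.
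\end{definition}

All of an agent's dominance comparisons across a wide pair point in the same direction. Both of our constructions rest on this fact.

\begin{lemma}[Crossing]\label{lem:cross}
Let $(a,b)$ be wide and let $y\leq a<b\leq y'$. If $y'\succ_iy$, then $b\lmax_ia$. If $y\succ_iy'$, then $a\lmax_ib$.
\end{lemma}

\begin{proof}
Suppose $y'\succ_iy$. A chain of direct comparisons from $y'$ to $y$ contains a step in which some $z>a$ directly beats some $z'\leq a$. Since $r<\ell$, \eqref{eq:diff} gives $z\leq z'+r\leq b$. If $a\lmax_ib$, Lemma~\ref{lem:shape}(b) shows that leximax ranks $z'$ weakly above $a$, and $a$ above $z$. This contradicts $z\succ_iz'$. The second claim is symmetric.
\end{proof}

\subsection{Necessary conditions}

Given a rule $f$, let $g(S)$ be its outcome when the agents in $S$ report $\up$ and the others report $\dn$.

\begin{lemma}[Reduction]\label{lem:reduce}
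If $f$ is strategy-proof, then for every $P$ and $i$,
\[
f(\dn,P_{-i})\leq f(P)\leq f(\up,P_{-i}),
\]
and at least one of these is an equality. Consequently, $g$ is nondecreasing under inclusion and has the same range as $f$.
\end{lemma}

\begin{proof}
Under $\dn$ every interval dominates all higher ones, and under $\up$ it dominates all lower ones. Strategy-proofness at these two preferences gives the inequalities. If both were strict, Lemma~\ref{lem:shape}(a) would imply that $f(\dn,P_{-i})$ or $f(\up,P_{-i})$ dominates $f(P)$ under $P_i$. So each report in turn can be replaced by $\dn$ or $\up$ without changing the outcome.
\end{proof}

\begin{lemma}[Three outcomes]\label{lem:three}
Let $f$ be strategy-proof and let $S\subset T\subset U$. If $a=g(S)$, $b=g(T)$ and $c=g(U)$ satisfy $a<b<c$, then $(a,b)$ or $(b,c)$ is wide.
\end{lemma}

\begin{proof}
Suppose both pairs are narrow. We first find $\alpha,\beta\in\mathcal D$ whose dominance relations satisfy
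\begin{equation}\label{eq:ab}
c\succ_\alpha a\succ_\alpha b
\qquad\text{and}\qquad
a\succ_\beta c\succ_\beta b.
\end{equation}
When $2\theta$ is not an integer, ranking the alternatives $x_j$ by decreasing $|j-\theta|$ gives a preference in $\mathcal D$. For $s<t$, the reflection $j\mapsto s+t+\ell-1-j$ matches each member of $I_s\setminus I_t$ with a member of $I_t\setminus I_s$ to its right. Hence, provided $|I_s\setminus I_t|\leq r$, interval $s$ directly beats $t$ if $2\theta>s+t+\ell-1$, and $t$ directly beats $s$ otherwise.

Define $\alpha$ by $2\theta=a+b+\ell-\frac12$. As $(a,b)$ is narrow, $\min\{\ell,b+1-a\}\leq r$. Thus $b+1\succ_\alpha a\succ_\alpha b$, and $c\succeq_\alpha b+1$ by Lemma~\ref{lem:shape}(b). Define $\beta$ by $2\theta=b+c+\ell-\frac32$. In the same way, $a\succeq_\beta b-1\succ_\beta c\succ_\beta b$. This proves \eqref{eq:ab}. By Lemma~\ref{lem:shape}(b):
\begin{itemize}
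\item under $\alpha$, $a$ dominates the rest of $[a,b]$, and $c$ dominates the rest of $[a,c]$;
\item under $\beta$, $c$ dominates the rest of $[b,c]$, and $a$ dominates the rest of $[a,c]$.
\end{itemize}

Hold the reports of $S$ at $\up$ and those of $N\setminus U$ at $\dn$. By Lemma~\ref{lem:reduce}, every outcome now lies in $[a,c]$. It lies in $[a,b]$ when all of $U\setminus T$ report $\dn$, and in $[b,c]$ when all of $T\setminus S$ report $\up$.

Start with all of $U\setminus S$ reporting $\dn$, so the outcome is $a$. Switch the members of $T\setminus S$ to $\alpha$ one at a time, and then the members of $U\setminus T$ to $\beta$. At each step, $a$ dominates every other possible outcome under the new preference, and the agent could restore $a$ by making her old report. Strategy-proofness therefore keeps the outcome at $a$.

Now start with all of $U\setminus S$ reporting $\up$, so the outcome is $c$. Switch $U\setminus T$ to $\beta$, and then $T\setminus S$ to $\alpha$. For the same reason the outcome stays at $c$. The two sequences end at the same profile, a contradiction.
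\end{proof}

\subsection{Veto rules}

Call an interior interval $b$ \textbf{admissible} if $(1,b)$ or $(b,M)$ is wide. Equivalently, $r<\ell$ and either $b>r$ or $b\leq M-r$. The next rule proposes an admissible interval when the peaks are closely divided, and lets either side reject it.

\begin{definition}[Veto rule]
Let $k=\lfloor n/2\rfloor$, and let $h$ assign an admissible interval to each coalition of size $k$. At profile $P$, put $S=N_m(P)$. Select $1$ if $|S|<k$ and $M$ if $|S|>k$. If $|S|=k$, put $b=h(S)$. An agent $i\in S$ \emph{objects} if $1\succ_ib$, and an agent $i\notin S$ \emph{objects} if $M\succ_ib$. Select
\begin{itemize}
\item $b$ if nobody objects;
\item $1$ if there are objections only from $S$, and $M$ if there are objections only from $N\setminus S$;
\item if both sides object, $1$ when $(1,b)$ is wide, and $M$ otherwise.
\end{itemize}
\end{definition}

Efficiency will not need a separate argument for each construction.

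\begin{lemma}\label{lem:eff}
A unanimous, group-strategy-proof interval rule is Pareto efficient.
\end{lemma}

\begin{proof}
Suppose $c$ dominates $f(P)$ for everyone, with $c>f(P)$, say. Lemma~\ref{lem:shape}(b) gives $M\succeq_ic\succ_if(P)$ for all $i$. Then $N$ manipulates by reporting $\up$.
\end{proof}

\begin{theorem}[Attainable intervals]\label{thm:general}
Let intervals be compared by $r$-dominance.
\begin{enumerate}[label=(\roman*)]
\item Every interior interval in the range of a unanimous strategy-proof rule is admissible.
\item For every set $B$ of at most $\binom{n}{\lfloor n/2\rfloor}$ admissible intervals, some unanimous, Pareto efficient and group-strategy-proof rule has range $B\cup\{1,M\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:reduce}, an interior outcome equals $g(T)$ for some $T$. Unanimity gives $g(\emptyset)=1$ and $g(N)=M$. Apply Lemma~\ref{lem:three} to $\emptyset\subset T\subset N$.

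(ii) If $B$ is empty, select $M$ when all peaks are $x_m$ and $1$ otherwise. This rule is unanimous, and it is group-strategy-proof by Lemma~\ref{lem:shape}(c). If $B$ is nonempty, take a veto rule $f$ with $h$ onto $B$. It is unanimous because $0<k<n$. Nobody objects when all reports are $\dn$ or $\up$, so its range is $B\cup\{1,M\}$. By Lemma~\ref{lem:eff}, it remains to rule out a manipulation by $C$ at $P$ via $P'$. Put $S=N_m(P)$.

Suppose $f(P)=b$ is interior and $f(P')<b$. Every $i\in C$ has $1\succeq_if(P')\succ_ib$. As nobody objects at $P$, the coalition is disjoint from $S$. Hence either $N_m(P')$ strictly contains $S$, or it equals $S$ and no member of $S$ objects at $P'$. In both cases $f(P')\in\{b,M\}$, a contradiction. The case $f(P')>b$ is symmetric.

Suppose $f(P)=1$, so that $|S|\leq k$. Lemma~\ref{lem:shape}(c) gives $C\subseteq S$, and hence $N_m(P')\subseteq S$. Since $f(P')\neq1$, we must have $N_m(P')=S$ and $|S|=k$. Let $b=h(S)$. Objections from outside $S$ are the same at both profiles. Some $j\in S$ objects at $P$, since the outcome is $1$, and no member of $S$ objects at $P'$, since the outcome changes. Thus $j\in C$ and
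\[
f(P')\succ_j1\succ_jb.
\]
It follows that $f(P')=M$, so someone outside $S$ objects. Both sides then object at $P$, and therefore $(1,b)$ is wide. By Lemma~\ref{lem:cross}, $M\succ_j1$ implies $b\lmax_j1$. This contradicts $1\succ_jb$.

The case $f(P)=M$ is symmetric. Indeed, if both sides object to $b$ and $M$ is selected, admissibility implies that $(b,M)$ is wide.
\end{proof}

\begin{corollary}[Endpoint restriction]\label{cor:endpoint}
If $r\geq\min\{\ell,m-\ell\}$, every strategy-proof interval rule has at most two outcomes, and these are the extreme intervals if the rule is unanimous. If $r<\min\{\ell,m-\ell\}$, some anonymous, unanimous, Pareto efficient and group-strategy-proof rule selects an interior interval.
\end{corollary}

\begin{proof}
If there are three outcomes, Lemma~\ref{lem:reduce} gives a coalition $T$ with $g(\emptyset)<g(T)<g(N)$. By Lemma~\ref{lem:three}, one of the two pairs is wide, so $r<\ell$ and $r\leq M-2<m-\ell$. Conversely, if $r<\min\{\ell,m-\ell\}$, then $r+1$ is interior and admissible. The veto rule with $h\equiv r+1$ is anonymous and has the other properties by the proof above.
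\end{proof}

\begin{remark}[Fixed extensions]
Suppose each agent, at each preference, ranks intervals by some responsive extension defined on all nonempty sets. By Remark~\ref{rem:readings}, a rule that is strategy-proof for these rankings is strategy-proof under $\ell$-dominance. If it is unanimous, it selects only extreme intervals. For such extensions, the conclusion of Theorem~3.8(i) of BBK thus holds without a common extension, peak consistency or richness. The same argument applies when agents use only the comparisons on which all such extensions agree.
\end{remark}

\begin{example}
Example~3.3 of BBK has $m=4$, $\ell=2$, $n=2$ and the preferences $x_1x_2x_4x_3$ and $x_4x_3x_1x_2$, listed from best to worst. For $r=1$, neither agent objects to $\{x_2,x_3\}$, and the veto rule with $h\equiv2$ selects it. The example therefore extends to a rule on the whole domain. For $r=2$ these two agents rank the intervals exactly as before, yet no unanimous strategy-proof rule selects $\{x_2,x_3\}$ at any profile.
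\end{example}

\subsection{Search rules}

An anonymous veto rule has only one interior outcome. To obtain more, we locate the outcome through a sequence of binary votes.

Let $Y=\{y_1<\cdots<y_K\}$, and call $(y_t,y_{t+1})$ its \emph{gap $t$}. Assume that $y_1=1$, that $y_K=M$, and that no two consecutive gaps are narrow. Split $Y$ at a gap, called the \emph{root}, and keep splitting the resulting blocks until only singletons remain. Whenever a block has three or more members, split it at a wide gap, which our assumption makes possible. This gives a binary tree that uses each gap once. A gap \emph{separates} two members of $Y$ if its split is the one that first puts them in different blocks.

Agent $i$ \emph{votes right} at gap $t$ if $y_{t+1}\lmax_iy_t$, and \emph{votes left} otherwise. If $t$ separates $y<y'$, then
\begin{equation}\label{eq:vote}
y'\succ_iy\ \Longrightarrow\ i\text{ votes right at }t,
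\qquad
y\succ_iy'\ \Longrightarrow\ i\text{ votes left at }t.
\end{equation}
For a wide gap this is Lemma~\ref{lem:cross}. A narrow gap separates only $y_t$ and $y_{t+1}$, for which the claim is immediate.

Votes alone would not ensure unanimity, because an agent with peak $x_1$ may vote right at the root. We therefore call an agent a \emph{right sponsor} at $t$ if she votes right at $t$ and has peak $x_m$, and a \emph{left sponsor} if she votes left and has peak $x_1$. By Lemma~\ref{lem:shape}(b), a right sponsor remains one at all higher gaps, and a left sponsor remains one at all lower gaps.

\begin{definition}[Search rule]
For each gap $t$, fix a committee $\mathcal W_t$: a family of coalitions closed under enlargement, containing $N$ and not $\emptyset$. Call a profile \emph{degenerate} if the root has no sponsor. At a degenerate profile, select $M$ if all peaks are $x_m$ and $1$ otherwise. At any other profile, descend the tree from the root as follows.
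\begin{itemize}
\item If only one side of the current gap $t$ has a sponsor, keep that side.
\item If both sides do, keep the right side when the set of agents voting right belongs to $\mathcal W_t$, and the left side otherwise.
\end{itemize}
Select the interval that remains at the end.
\end{definition}

The side kept always has a sponsor, who is also a sponsor at the next gap visited. Hence the rule is well defined. When $S$ reports $\up$ and the others report $\dn$, the right side is kept at $t$ exactly when $S\in\mathcal W_t$.

\begin{proposition}\label{prop:search}
Every search rule is unanimous, Pareto efficient and group-strategy-proof.
\end{proposition}

\begin{proof}
If all peaks are $x_1$, there is no right sponsor, so the outcome is $1$ whether or not the profile is degenerate. Likewise, the outcome is $M$ if all peaks are $x_m$. By Lemma~\ref{lem:eff}, only group-strategy-proofness remains.

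Suppose $C$ manipulates at $P$ via $P'$, and put $y=f(P)$ and $y'=f(P')$. We treat $y<y'$. The other case is symmetric, because all we use about the outcome at a degenerate profile is that it is extreme. Let $t$ separate $y$ and $y'$. By \eqref{eq:vote}, all members of $C$ vote right at $t$ under $P$.

First, $P$ is not degenerate. Otherwise $y=1$, so each $i\in C$ has peak $x_m$ and $M\succeq_iy'\succ_i1$, by Lemma~\ref{lem:shape}. The root separates $1$ and $M$, so \eqref{eq:vote} makes her a right sponsor there, a contradiction.

The search at $P$ therefore reaches $t$ and keeps the left side. Let $j$ be a left sponsor at $t$. Then $j\notin C$, so $j$ is still a left sponsor at $P'$. Gap $t$ also has a right sponsor at $P$. If $y=1$, any member of $C$ is one. If $y>1$, the search kept the right side of the gap immediately below $y$, and a right sponsor at that gap is one at $t$. It follows that the set of agents voting right at $t$ under $P$ is not in $\mathcal W_t$.

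This set contains $C$, so it can only shrink at $P'$. Since $j$ remains a left sponsor, a search at $P'$ cannot keep the right side at $t$. Thus $P'$ is degenerate and $y'=M$. But then $t$ lies on the path from the root to $M$, so it is the root or a higher gap. Hence $j$ is a left sponsor at the root under $P'$, contradicting degeneracy.
\end{proof}

\begin{theorem}[Anonymous ranges]\label{thm:anon}
Under $r$-dominance, $Y=\{y_1<\cdots<y_K\}$ is the range of an anonymous, unanimous and strategy-proof interval rule if and only if
\begin{enumerate}[label=(\roman*)]
\item $y_1=1$ and $y_K=M$;
\item $K\leq n+1$; and
\item no two consecutive gaps of $Y$ are narrow.
\end{enumerate}
The rule can then be chosen Pareto efficient and group-strategy-proof.
\end{theorem}

\begin{proof}
Unanimity gives (i). Under anonymity, $g(S)$ depends only on $|S|$. By Lemma~\ref{lem:reduce}, the whole range is then attained, in nondecreasing order, along one chain of $n+1$ nested coalitions. This gives (ii), and Lemma~\ref{lem:three} gives (iii).

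Conversely, take a search rule on $Y$ with $\mathcal W_t=\{S:|S|\geq t\}$ for $1\leq t\leq K-1$. These are committees by (ii), and the rule is anonymous. When $s\leq K-1$ agents report $\up$ and the rest report $\dn$, it selects $y_{s+1}$. Proposition~\ref{prop:search} supplies the remaining properties.
\end{proof}

\begin{corollary}[Largest ranges]\label{cor:size}
Among unanimous strategy-proof interval rules, the largest number of outcomes is
\begin{enumerate}[label=(\roman*)]
\item $\min\{M,2^n\}$, if $r=1$;
\item $\min\{M,2(M-r)\}$, if $r<\min\{\ell,M\}$ and $\binom{n}{\lfloor n/2\rfloor}\geq M-2$;
\item $\min\bigl\{n+1,\ \lceil\frac{M}{r+1}\rceil+\lceil\frac{M-1}{r+1}\rceil\bigr\}$, if $r<\ell$ and anonymity is imposed.
\end{enumerate}
Each maximum is attained by a Pareto efficient and group-strategy-proof rule.
\end{corollary}

\begin{proof}
(i) Lemma~\ref{lem:reduce} gives the upper bound. For $r=1$ every pair is wide. Thus any $Y$ containing $1$ and $M$, with at most $2^n$ members, has a tree of depth at most $n$. For a gap used in round $i$ of the descent, let $\mathcal W_t=\{S:i\in S\}$. Every member of $Y$ is then reached at some profile in $\{\dn,\up\}^n$.

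(ii) The inadmissible interior intervals are those with $M-r+1\leq b\leq r$. There are $\max\{0,2r-M\}$ of them. Apply Theorem~\ref{thm:general}.

(iii) Theorem~\ref{thm:anon} requires $K\leq n+1$ and $y_{t+2}\geq y_t+r+1$. Since $y_1=1$ and $y_2\geq2$, at most $\lceil M/(r+1)\rceil$ members have odd index and at most $\lceil(M-1)/(r+1)\rceil$ have even index. To attain the bound, take the required number of initial terms of
\[
1,\ 2,\ r+2,\ r+3,\ 2r+3,\ 2r+4,\ \ldots,
\]
and replace the last one by $M$.
\end{proof}

\section{Set-valued social choice}\label{sec:sets}

We now consider set rules $G:\mathcal D^n\to2^X\setminus\{\emptyset\}$ under responsive dominance. Top-selection requires every chosen alternative to be someone's peak, which leaves only $\{x_1\}$, $\{x_m\}$ and $\{x_1,x_m\}$. We ask what is left of this restriction when Pareto efficiency takes the place of top-selection.

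A \emph{top set} of $P_i$ consists of its $k$ best alternatives for some $k\geq1$, and a \emph{bottom set} consists of its $k$ worst. Thus $X$ is both. Call a nonempty set \emph{outer} if its complement is empty or consists of consecutive alternatives. For a single-dipped preference, top sets are outer and bottom sets consist of consecutive alternatives.

\begin{lemma}\label{lem:sets}
For every $P_i$:
\begin{enumerate}[label=(\alph*)]
\item if $A\succ_iB$, the best member of $A$ is at least as good as the best member of $B$, and the same is true of the worst members;
\item reversing $P_i$ reverses dominance;
\item a top set is dominated only by smaller top sets, and a bottom set dominates only smaller bottom sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) hold for each elementary improvement, under any linear order on $X$. The only elementary improvement available at a top set deletes its worst member and leaves a top set. This gives the first half of (c). The second half follows by applying the first to the reverse order and using (b).
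\end{proof}

\begin{theorem}[Full range]\label{thm:sets}
Let sets be compared by responsive dominance.
\begin{enumerate}[label=(\roman*)]
\item For all $n\geq4$ and $m\geq3$, there is a unanimous, Pareto efficient and strategy-proof set rule whose range is $2^X\setminus\{\emptyset\}$.
\item For $n\leq3$ and all sufficiently large $m$, no Pareto efficient and strategy-proof set rule has this range.
\end{enumerate}
\end{theorem}

The rule in (i) usually selects the smallest top set common to all agents. Only an outer set can dominate that outcome, so the other sets can be placed at isolated profiles without attracting deviations. Initial and final segments of the line need separate treatment.

\begin{proof}[Proof of (i)]
It suffices to treat $n=4$, since further agents can be ignored. Let $H(P)$ be the smallest set that is a top set for all four agents. Note that $H(P)=X$ if one agent reports $\up$ and another has peak $x_1$.

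\emph{Code profiles.} To each nonempty set $A$ that is not outer, assign a different one of the $2^m$ profiles
\[
(Q,Q,\dn,\up),\qquad(Q,Q,\up,\dn),\qquad Q\in\mathcal D,
\]
in such a way that $A$ is not a bottom set of $Q$. Call the assigned profile the \emph{code} of $A$, and let $G$ select $A$ there.

Such an assignment exists. The condition constrains only the sets $\{x_a,\ldots,x_b\}$ with $1<a\leq b<m$, of which there are $(m-1)(m-2)/2\leq2^{m-1}$. Such a set is a bottom set of $Q$ exactly when the first $a-1+m-b$ left--right choices defining $Q$ include exactly $a-1$ left choices. Changing the first choice destroys this property, so at least $2^{m-1}$ of the profiles are permitted. Assign these sets first, one at a time, and then assign the others.

\emph{Zones.} The \emph{left zone} consists of the profiles at which agents $3$ and $4$, and exactly one of agents $1$ and $2$, have peak $x_1$. The remaining agent is the \emph{dissenter}. Let $\mathcal T$ be the set of preferences that rank $x_1$ first and $x_2$ second. Since $|\mathcal T|=2^{m-3}$, we can fix distinct $Q_a\in\mathcal T$ for $3\leq a\leq m-1$. In the left zone, define $G$ by the following clauses.
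\begin{enumerate}[label=(Z\arabic*)]
\item If the dissenter does not report $\up$, select $\{x_1\}$.
\item If agent $1$ reports $\up$ and the other reports lie in $\mathcal T$, select $\{x_1,x_2\}$.
\item If agent $2$ reports $\up$ and the other reports lie in $\mathcal T$, select $\{x_2\}$, except that $(\dn,\up,Q_a,Q_a)$ gives $\{x_1,\ldots,x_a\}$.
\end{enumerate}
The \emph{right zone} and its clauses are obtained by reflecting the line. Every profile not yet given an outcome, inside or outside the zones, is \emph{ordinary}, and there $G(P)=H(P)$.

A code differs in at least two reports from every other code and from every profile in a zone. Profiles in opposite zones also differ in at least two reports, as do a profile under (Z2) and one under (Z3).

\emph{Unanimity and range.} A profile with a common peak is ordinary, so $G$ is unanimous. The codes supply the sets that are not outer. The zones supply all proper initial and final segments. Every other set has the form $\{x_1,\ldots,x_a\}\cup\{x_b,\ldots,x_m\}$ with $a<b$. Let $Q$ begin $x_1,\ldots,x_a,x_m,\ldots,x_b$, and let $Q'$ begin $x_m,\ldots,x_b,x_1,\ldots,x_a$. The profile $(Q,Q,Q',Q')$ is ordinary, and its smallest common top set is the required set.

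\emph{Efficiency.} At ordinary profiles and under (Z1), efficiency follows from Lemma~\ref{lem:sets}(c). At a profile containing both $\dn$ and $\up$, every set is efficient by Lemma~\ref{lem:sets}(b). This covers the codes and the exceptions in (Z3). In the remaining cases of (Z2) and (Z3), the outcome is a subset of $\{x_1,x_2\}$. By Lemma~\ref{lem:sets}(a), so is any set dominating it for an agent in $\mathcal T$. Such an agent has $\{x_1\}\succ_i\{x_1,x_2\}\succ_i\{x_2\}$, and the dissenter has the reverse ranking. The right zone is symmetric.

\emph{Strategy-proofness.} Suppose $i$ manipulates at $P$ via $P'$. Up to reflection there are four cases.

\emph{Case 1: $P$ is ordinary.} By Lemma~\ref{lem:sets}(c), $G(P')$ is a top set of $P_i$ smaller than $H(P)$. If $P'$ were ordinary, this would be a common top set at $P$, which is impossible. Nor is $P'$ a code, since $G(P')$ is outer. Up to reflection, then, $P'$ falls under one of (Z1)--(Z3), with $G(P')=\{x_1,\ldots,x_a\}$ for some $1\leq a<m$. So $\tau(P_i)=x_1$, and $P_i\in\mathcal T$ if $a\geq2$. If $i$ is the dissenter at $P'$, all peaks at $P$ are $x_1$, and she already obtains $\{x_1\}$. If she is not, $P$ falls under the same clause as $P'$ and is not ordinary. Both are contradictions.

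\emph{Case 2: $P$ is the code of $A$.} Then $P'$ is ordinary. If $i\in\{1,2\}$, the reports $\dn$ and $\up$ remain, so $G(P')=X$. If $i\in\{3,4\}$, then $G(P')$ is a top set of the reverse of $P_i$. In either event $G(P')$ is a bottom set of $P_i$, so $A$ must be one too, by Lemma~\ref{lem:sets}(c). But $A$ is not a bottom set of $Q$ by construction, and the bottom sets of $\dn$ and $\up$ are outer.

\emph{Case 3: $P$ falls under (Z1).} Only the dissenter could gain. Her preference is not $\up$, so she ranks $x_1$ above $x_2$. Any report other than $\up$ gives $\{x_1\}$ again. Reporting $\up$ gives $X$ or an outcome of (Z2) or (Z3). Each of these contains $x_2$, so none dominates $\{x_1\}$, by Lemma~\ref{lem:sets}(a).

\emph{Case 4: $P$ falls under (Z2) or (Z3).} Any deviation by the dissenter gives $\{x_1\}$, which dominates nothing under $\up$. So $P_i\in\mathcal T$, and $P'$ is ordinary or falls under the same clause as $P$. If $P'$ is ordinary, then $G(P')=X$. Since $G(P)$ contains $x_2$ but not $x_m$, it is not a bottom set of $P_i$, and $X$ does not dominate it. Otherwise the clause is (Z3). Its exceptional profiles differ in two reports, so the two outcomes are $\{x_2\}$ and $\{x_1,\ldots,x_a\}$ with $a\geq3$. The latter contains alternatives both better and worse than $x_2$. By Lemma~\ref{lem:sets}(a), neither set dominates the other.
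\end{proof}

\begin{proof}[Proof of (ii)]
An agent's \emph{option set} is the family of outcomes she can obtain when the other reports are fixed. We first show that every option set of a strategy-proof rule has $o(2^m)$ members, uniformly over rules.

Put $p=\lfloor m/4\rfloor$. Every preference in $\mathcal D$ satisfies $x_1P_i\cdots P_ix_{2p}$ or the reflected condition. By symmetry, it suffices to bound the family $\mathcal F$ of outcomes obtained by reports of the first kind. Form the pairs $\{x_{2j-1},x_{2j}\}$ for $j\leq p$. Put two subsets of $X$ in the same class if they agree outside these pairs and have equally many members in each pair.

In a class with $k$ singly occupied pairs, identify a set with the collection of those pairs in which it contains the left member. A strictly larger collection gives a dominating set for every preference of the first kind. Strategy-proofness therefore makes the members of $\mathcal F$ in this class an antichain under inclusion. By the theorem of \citet{sperner}, an antichain of subsets of a $k$-element set has at most $\binom{k}{\lfloor k/2\rfloor}$ members. For a uniformly random subset of $X$, the number $k$ is binomial with parameters $p$ and $1/2$. Hence
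\[
\frac{|\mathcal F|}{2^m}\leq\mathbb E\left[2^{-k}\binom{k}{\lfloor k/2\rfloor}\right].
\]
The quantity inside the expectation is at most $1$ and tends to $0$ as $k\to\infty$. So the right side tends to $0$ as $m\to\infty$.

Now consider the $2^{m-4}$ sets that contain $x_2$ and $x_{m-1}$ but neither endpoint. Replacing $x_2$ by $x_1$ benefits every preference except $\up$, and replacing $x_{m-1}$ by $x_m$ benefits every preference except $\dn$. An efficient rule can thus select these sets only at profiles containing both $\up$ and $\dn$. With two agents there are two such profiles. With three, their outcomes lie in six option sets, one for each placement of $\up$ and $\dn$. For large $m$ these contain fewer than $2^{m-4}$ sets in total.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Whether an interior interval can survive depends on how many replacements the dominance relation recognizes at once. If it recognizes enough to turn one extreme interval into the other, unanimous strategy-proof rules select only the extremes. Below that threshold, Theorems~\ref{thm:general} and~\ref{thm:anon} identify the attainable intervals and the anonymous ranges, and adding Pareto efficiency or group-strategy-proofness changes neither answer. For arbitrary sets and at least four agents, unanimity, efficiency and strategy-proofness are compatible with full range. Any restriction on the outcomes must then come from a further assumption, such as top-selection.

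Two questions are left open. Without anonymity and for $1<r<\min\{\ell,m-\ell\}$, our formula for the largest range requires the number of agents to grow logarithmically with $M$, and we do not determine the maximum for every smaller society. Also, the rule of Theorem~\ref{thm:sets} treats agents asymmetrically and is shown only to be individually strategy-proof. We do not determine how many agents a full-range set rule needs when anonymity or group-strategy-proofness is required as well.

\end{document}
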